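\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\begin{document}
\title{The price of confidence in high dimensional\\ logistic entropy clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Logistic entropy clustering minimizes the penalized entropy of logistic classification probabilities over a Euclidean ball, whose radius $R$ sets how confident these probabilities may be. For a two-component isotropic Gaussian mixture with an $s$-sparse separation vector, Genetay, Saumard and Coulaud proved that an $\ell_1$-penalty gives the rate $s/n$, up to logarithms, at one fixed radius. We determine how far this extends to other radii and other penalties. We assume that the separation has a fixed norm, that $s\ge2$ is polynomially smaller and the dimension $d$ polynomially larger than the sample size $n$, and that $d$ and $R\ge1$ are at most polynomial in $n$. Up to logarithms, the best worst-case relative excess risk over \emph{all} deterministic penalties, convex or not, is then
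\[
\frac sn+\min\Big\{\frac{R^3s}{n},\sqrt{\frac sd}\Big\},
\]
whereas the minimax rate is $s/n$. For large $R$, our two bounds match up to constants. Again up to logarithms, the $\ell_1$-penalty attains $R^3s/n$ when this quantity is small, and no regularization parameter makes it better than $\min\{R^3s/n,(s/n)^{2/5}\}$.

\section{Introduction}

Discriminative clustering models the probabilities of the labels given the position, and leaves the distribution of the data unspecified. Since no label is observed, a common principle is to prefer decisive probabilities, and thus to minimize their average entropy together with a regularization term \cite{BHM,GB,GKP}. With two clusters and logistic probabilities, the estimator is
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\|\beta\|_2\le R}\Big\{\frac1n\sum_{i=1}^n\rho(\beta^tX^{(i)})+\pen(\beta)\Big\},
\end{equation}
where $\rho(y)$ is the entropy of a Bernoulli variable with parameter $1/(1+e^y)$. The direction of $\hat\beta$ determines the clusters and its norm determines the confidence. Probabilities close to zero or one, which motivate the method, require a large radius. In that limit, entropy clustering is related to margin maximization \cite{ZB}, as is the search for a hyperplane of minimum density with a small bandwidth \cite{BLPS,PHT}.

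The first rates for \eqref{eq:est} are due to Genetay, Saumard and Coulaud \cite{GSC}. They consider the balanced mixture of $\mathcal N(a,I_d)$ and $\mathcal N(-a,I_d)$, with $a$ $s$-sparse. For $R\approx1.27$, $\|a\|_2\ge2R$ and an $\ell_1$-penalty, they bound the excess risk by a multiple of $s\log d\,\log^2n\,\log(d\vee n)/n$. Guarantees also exist for convex relaxations of discriminative clustering \cite{FPB} and for self-training \cite{FZCG}, and minimax bounds for this mixture go back to \cite{ASW}. We know of no lower bound that is specific to the estimators \eqref{eq:est}.

This leaves open whether the standard rate of sparse estimation survives when the probabilities become confident, possibly with a better penalty. We prove that in general it does not, and we identify the rate that replaces it, for fixed $\|a\|_2$ and in the polynomial regime \eqref{eq:regime} below. The obstruction is that a confident estimator depends essentially on the observations near its decision boundary. Those within distance $H$ of the boundary carry a Fisher information of order only $nH^3$ about its direction. A penalty can widen this band by using the irrelevant coordinates to push observations away from the boundary, but this costs a squared error of order $nH^3/d$. Balancing this cost with $s/(nH^3)$ gives $\sqrt{s/d}$. The $\ell_1$-penalty produces solutions that are too sparse to push at this price, and it cannot beat $(s/n)^{2/5}$ at large radii, up to logarithms.

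The factor $R^3$ and the exponent $2/5$ are familiar from kernel estimation of a mode \cite{Par} and from the smoothed maximum score \cite{Hor}, with $1/R$ as the bandwidth. Here they arise as lower bounds in a parametric model. The cost of fitting observations with weak features is known from benign overfitting in regression \cite{BLLT,MVSS}. Lower bounds for whole families of regularizers are known for finite dictionaries \cite{Lec}, for separable or convex penalties in regression \cite{ZWJ,CM}, and for losses designed for the purpose \cite{KSS}. Our main lower bound concerns a loss in common use and assumes no structure on the penalty.

\section{Some notations and definitions}\label{sec:not}

The observations $X^{(1)},\dots,X^{(n)}$ are the rows of the $n\times d$ matrix $\X=\varepsilon a^t+\N$. The coordinates of $\varepsilon$ are Rademacher variables, the entries of $\N$ are standard Gaussian, and all are independent. We fix $A>0$ and $\kappa\ge2$. Throughout the paper, $a$ is an $s$-sparse vector with $\|a\|_2=A$ and support $S$, and
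\begin{equation}\label{eq:regime}
2\le s\le n^{1-1/\kappa},\qquad n^{1+1/\kappa}\le d\le n^\kappa,\qquad 1\le R\le n^\kappa .
\end{equation}
The positive constants $c$ and $C$ depend only on $(A,\kappa)$ and may change from line to line. We write $\asymp$ for equality up to such constants, and we always assume that $n\ge n_0(A,\kappa)$. Set $L:=\log n$, so that $L\asymp\log d\asymp\log(d/s)$. ``With high probability'' means with probability at least $1-Cn^{-10}$.

The loss $\rho$ is even. For $y\ge0$,
\[
\rho(y)=\log(1+e^{-y})+\frac{y}{1+e^y},\qquad \psi(y):=-\rho'(y)=\frac{ye^y}{(1+e^y)^2},
\]
and $\psi$ is odd. As in \cite{GSC}, the risk is $\mathcal R(\beta):=\EE\rho(\beta^tX^{(1)})$. We set $u_0:=a/A$, $\beta_0:=Ru_0$ and $\mathcal E(\beta,\beta_0):=\mathcal R(\beta)-\mathcal R(\beta_0)$. On the Euclidean ball $B_2(0,R)$, define
\[
\Delta(\beta):=\min_\pm\Big\|\frac{\beta}{\|\beta\|_2}\pm u_0\Big\|_2,\qquad D(\beta):=1-\frac{\|\beta\|_2}{R}+\Delta(\beta)^2,
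\]
with $\Delta(0):=\sqrt2$. The vector $\beta^J$ equals $\beta$ on the index set $J$ and vanishes elsewhere. The standard Gaussian density is $\gamma$ and its tail function is $\Phi^c$.

A \emph{penalty} is any deterministic lower semicontinuous function $\pen:B_2(0,R)\to[0,\infty]$ that is not identically infinite. It may depend on $n,d,s,R$ and $A$, and it may encode constraints. The estimator $\hat\beta$ is any measurable choice of minimizer in \eqref{eq:est}. The estimator of \cite{GSC} minimizes over a half-ball, but its criterion is even, so it is also a minimizer over the ball.

\section{The risk over a large $L_2$-ball}

The vectors $\pm\beta_0$ minimize the risk on $B_2(0,R)$ \cite[Corollary 3]{GSC}. We first need the exact order of the excess risk.

\begin{prop}\label{prop:risk}
We have $\mathcal R(\beta_0)\asymp1/R$. For all $\beta\in B_2(0,R)$, it holds $R\,\mathcal E(\beta,\beta_0)\ge cD(\beta)$. If $\|\beta\|_2\ge R/2$, then also $R\,\mathcal E(\beta,\beta_0)\le CD(\beta)$.
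\end{prop}

Thus $R\,\mathcal E$ is the relative excess risk, up to constants. The quantity $\Delta^2$ also has a direct meaning. Up to a swap of labels, the rule $\mathrm{sign}(\beta^tx)$ mislabels a new point with probability $\Phi^c(A-A\Delta(\beta)^2/2)$. Its excess clustering error is therefore of order $\Delta(\beta)^2$.

\section{Lower bounds and optimal rates in high dimension}

Our main result holds for every penalty.

\begin{thm}\label{thm:any}
Assume \eqref{eq:regime} and set
\[
b_n:=\frac{sL}{n}+\min\Big\{\frac{R^3s}{nL^2},\sqrt{\frac{sL}{d}}\Big\}.
\]
For every penalty and every choice of minimizer $\hat\beta$, there is an $s$-sparse $a$ of norm $A$ such that, with probability at least $1-n^{-c}$,
\[
\|\hat\beta\|_2<R/2\qquad\text{or}\qquad\Delta(\hat\beta)^2\ge c\,b_n .
\]
In both cases, $R\,\mathcal E(\hat\beta,\beta_0)\ge c\,b_n$.
\end{thm}

The estimator must therefore give up either confidence or accuracy. For the penalty used in \cite{GSC}, the limitation is stronger.

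\begin{thm}\label{thm:l1low}
Assume \eqref{eq:regime}. If $\pen(\beta)=\lambda\|\beta\|_1$ with any $\lambda\ge0$, then Theorem \ref{thm:any} holds with $b_n$ replaced by
\[
b_n':=\frac{sL}{n}+\min\Big\{\frac{R^3s}{nL^2},\Big(\frac{s}{nL^2}\Big)^{2/5}\Big\}.
\]
\end{thm}

In both proofs, $a$ is drawn from a prior that does not depend on the penalty. By a union bound, the conclusions hold simultaneously for any $n^{c/2}$ penalties, with probability at least $1-n^{-c/2}$. A data-driven choice of $\lambda$ on a grid of that size, for instance by the BIC-type criterion suggested in \cite{GSC}, is thus subject to the same bounds.

We turn to upper bounds, starting with the $\ell_1$-penalty.

\begin{thm}\label{thm:l1up}
Assume \eqref{eq:regime} and $R^3sL\le cn$. Take $\pen(\beta)=T\sqrt{L/(nR)}\,\|\beta\|_1$, where $T=T(A,\kappa)$ is a large constant. For every $a$, with high probability,
\[
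R\,\mathcal E(\hat\beta,\beta_0)\le C\,\frac{R^3sL}{n}.
\]
\end{thm}

For bounded $R$ and in the regime \eqref{eq:regime}, this removes three logarithmic factors from \cite[Theorem 6]{GSC}, as well as the condition $\|a\|_2\ge2R$. The resulting rate is optimal. By Theorem \ref{thm:l1low}, the factor $R^3$ is sharp for the $\ell_1$-penalty, up to $L^3$, whenever $R\le(n/s)^{1/5}$.

For large radii, we use a ridge penalty that spares the $s$ largest coordinates. It is a relative of the sparse-plus-dense penalty of \cite{CHL}.

\begin{thm}\label{thm:ridge}
Assume \eqref{eq:regime}, and set
\[
r_n:=\max\Big\{\frac{sL}{n},\sqrt{\frac{sL}{d}}\Big\},\qquad h:=\Big(\frac{sL}{nr_n}\Big)^{1/3}.
\]
Suppose that $Rh\ge C_0L$, where $C_0=C_0(A,\kappa)$ is a large constant. Take
\[
\pen(\beta)=\frac{d\,e^{-Rh}}{n^3R^2}\min_{|J|=s}\|\beta^{J^c}\|_2^2\quad\text{if }\|\beta\|_2=R,\qquad\pen(\beta)=\infty\quad\text{otherwise}.
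\]
For every $a$, with high probability, $R\,\mathcal E(\hat\beta,\beta_0)\le Cr_n$.
\end{thm}

The condition $Rh\ge C_0L$ reads $R^3s/(nL^2)\ge C_0^3r_n$. When it fails, $R^3sL/n\le C_0^3L^3r_n\to0$, so Theorem \ref{thm:l1up} applies. Together with Theorem \ref{thm:any}, this gives the following.

\begin{cor}\label{cor:rate}
Under \eqref{eq:regime}, the best rate in probability of $R\,\mathcal E(\hat\beta,\beta_0)$ over all penalties, in the worst case over $a$, is $\min\{R^3sL/n,r_n\}$ up to a factor $CL^3$. If $Rh\ge C_0L$, it is $r_n$ up to constants.
\end{cor}

By contrast, the minimax rate over all estimators is $sL/n$ for every $R$. The lower bound is Lemma \ref{lem:test}(i). For the upper bound, apply Theorem \ref{thm:l1up} at radius $1$, rescale the result to norm $R$, and use Proposition \ref{prop:risk}.

As an example, take $s$ fixed, $d=n^{3/2}$ and $R=n^{1/3}$. Up to logarithms, fitting soft probabilities and rescaling gives $n^{-1}$, the best penalty at radius $R$ gives $n^{-3/4}$, and the $\ell_1$-penalty gives at best $n^{-2/5}$. Note that $r_n$ decreases with $d$, so irrelevant coordinates help. When $Rh\ge C_0L$, some penalty attains the minimax rate exactly when $d$ is at least of order $n^2/(sL)$.

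We do not know whether the $\ell_1$-penalty attains the exponent $2/5$ for $R\gg(n/s)^{1/5}$, and we do not close the logarithmic gap at intermediate radii. The dependence on $A$ is not tracked. All results concern global minimizers, with no claim about their computation.

\section{Proofs}

We write
\[
\mathcal C(\beta):=\sum_{i}\rho\big((\X\beta)_i\big)+n\,\pen(\beta),\qquad w(\beta):=\big(\psi((\X\beta)_i)\big)_{i\le n}.
\]
The lower bounds use the following prior. By the sparse Varshamov--Gilbert lemma \cite[Lemma 4.10]{Mas}, there is a set $V$ of $(s-1)$-sparse unit vectors, orthogonal to the first basis vector $e_1$, with mutual distances at least $1/2$ and $\log|V|\ge csL$. Given $\eta\in(0,1/4]$, let $\bar\PP$ be the probability under which $v$ is uniform on $V$ and
\[
a=A\big(\sqrt{1-\eta^2}\,e_1+\eta v\big).
\]
The success event is $\mathcal S:=\{\|\hat\beta\|_2\ge R/2,\ \Delta(\hat\beta)\le\eta/10\}$.

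Set $t:=\X e_1$. Given $H\in(0,1]$, the \emph{censored sample} consists of $t$ and of the rows with $|t_i|\le H$. Let $\mathcal K$ be the set of vectors $\beta=ru$, with $R/2\le r\le R$ and $\|u\|_2=1$, such that $\|u-u_1e_1\|_2\le2\eta$ and
\[
1/r\le|(\X u)_i|\le H/4\quad\text{for at least one $i$ with }|t_i|\le H .
\]
The set $\mathcal K$ is compact and is determined by the censored sample. Proposition \ref{prop:cens} below shows that success is unlikely when $\hat\beta\in\mathcal K$. Both lower bounds then follow by showing that success forces $\hat\beta\in\mathcal K$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:risk}]
Let $f(r,x):=\EE\rho(r(x+g))$ with $g\sim\mathcal N(0,1)$. Then $\mathcal R(\beta)=f(r,x)$ for $r=\|\beta\|_2$ and $x=A-A\Delta(\beta)^2/2\in[0,A]$. For $r\ge1/2$, a change of variables and the exponential decay of $\rho$ and $\psi$ give
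\begin{equation}\label{eq:f}
\begin{aligned}
f&=\frac1r\int\rho(y)\gamma(y/r-x)\,dy\asymp\frac1r,\qquad
-\partial_rf=\frac1{r^2}\int y\psi(y)\gamma(y/r-x)\,dy\asymp\frac1{r^2},\\
-\partial_xf&=2e^{-x^2/2}\int_0^\infty\psi(y)\gamma(y/r)\sinh(xy/r)\,dy\asymp\frac xr .
\end{aligned}
\end{equation}
Hence $f(R,x)-f(R,A)\asymp\Delta(\beta)^2/R$. Also, $f(r,x)-f(R,x)\asymp(1-r/R)/R$ for $r\ge R/2$. For $r<R/2$, the lower bound follows because $f$ decreases in $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $c_1$ be the constant of Lemma \ref{lem:test}. For a small constant $c_2$, set
\[
\eta^2:=c_2\min\Big\{\frac{R^3s}{nL^2},\sqrt{\frac{sL}d}\Big\},\qquad H^3:=\frac{c_1sL}{n\eta^2}.
\]
If $H>1$, then $b_n\le CsL/n$, and Lemma \ref{lem:test}(i), applied with $c_1sL/n$ in place of $\eta^2$, gives the result. Assume now that $H\le1$, so that $\eta\ge n^{-1/2}$. We have
\begin{equation}\label{eq:H}
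\Big(\frac{RH}{L}\Big)^3\ge\frac{c_1}{c_2},\qquad\frac{nH^3}{d\eta^2}\ge\frac{c_1}{c_2^2}.
\end{equation}
In particular $H\ge\eta^{2/3}$. Since $\eta\le n^{-c}$, Proposition \ref{prop:cens} applies if $c_2$ is small. Also $H\ge(sL/n)^{1/3}$. It suffices to prove that $\hat\beta\in\mathcal K$ when both $\mathcal S$ and the event of Lemma \ref{lem:events} hold.

Write $\hat\beta=ru$ with $\|u\|_2=1$, and set $\delta:=u-u_1e_1$. On $\mathcal S$, we have $\|\delta\|_2\le2\eta$ and $|u_1|\ge3/4$. Define
\[
z:=\X\delta,\qquad x:=\X u=u_1t+z,\qquad q:=\#\{i:|z_i|>H/20\}.
\]
Call $h\in[H/10,1]$ \emph{good} if some row satisfies $h\le|t_i|\le5h/4$ and $|z_i|\le h/2$. Such a row has $h/4\le|x_i|\le2h$. Since $RH$ is large, $\hat\beta\in\mathcal K$ as soon as $H/10$ is good. Moreover, by Lemma \ref{lem:events}(b),
\begin{equation}\label{eq:good}
h\text{ is not good}\quad\Longrightarrow\quad q\ge cnh .
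\end{equation}
If $H/10$ were not good, we would get $cnH^3\le\|z\|_2^2\le Cd\eta^2$ from Lemma \ref{lem:events}(a). This contradicts \eqref{eq:H} for $c_2$ small.

Thus $\bar\PP(\mathcal S)\le n^{-c}$, and the same bound holds for some $v\in V$. Finally $\eta^2\ge cb_n$, and the claim on the excess risk follows from Proposition \ref{prop:risk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l1low}]
Take now $\eta^2:=c_2\min\{R^3s/(nL^2),(s/(nL^2))^{2/5}\}$, and define $H$ as before. We may again assume that $H\le1$. Given any large constant $B$, a small enough $c_2$ ensures that $H\ge B(\eta L+L/R)$, so Proposition \ref{prop:cens} applies. We keep the notation $r,u,\delta,z,x,q$, and the constants $c,C$ in the three steps below do not depend on $B$.

Assume that $\mathcal S$ and the events of Lemmas \ref{lem:events} and \ref{lem:spacing} hold, and that $H/10$ is not good. It suffices to reach a contradiction. Let $k$ be the number of nonzero coordinates of $u$ outside $S$.

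\emph{Step 1: the support is large.} Apply Lemma \ref{lem:events}(a) to the rows counted by $q$. This gives $qH^2\le C\eta^2L(q+k+s)$, and hence $q\le C(k+s)/(B^2L)$. By \eqref{eq:good}, $q\ge cnH\ge s$. It follows that
\begin{equation}\label{eq:q}
k\ge s\qquad\text{and}\qquad q\le\frac{Ck}{B^2L}.
\end{equation}

\emph{Step 2: few rows carry the weights.} Set $w:=w(\hat\beta)$. If $w=0$, then $\X\hat\beta=0$. In that case the criterion is smaller at $0$ if $\lambda>0$, and at any $\beta$ with $\X\beta\ne0$ if $\lambda=0$. So $w\neq0$. We claim that there is a set $I$ of rows with
\begin{equation}\label{eq:I}
|I|\le Cq\qquad\text{and}\qquad\|w^{I^c}\|_2\le n^{-2}\|w\|_2 .
\end{equation}
Consider the numbers $2^jH/10\le1$, $j\ge0$. If none is good, then $q\ge cn$ by \eqref{eq:good}, and we take all the rows.

Otherwise, let $h$ be the smallest good one and take $I:=\{i:|x_i|\le4h\}$. Since $h/2$ is not good, $q\ge cnh$. Each row of $I$ has $|z_i|>h$ or $|t_i|\le7h$, so $|I|\le q+Cnh\le Cq$. By Lemma \ref{lem:rho}, the row that makes $h$ good gives $\|w\|_2\ge e^{-2rh}/4$, while $|w_i|\le Ce^{-3rh}$ outside $I$. As $rh\ge BL/20$, this proves \eqref{eq:I}.

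\emph{Step 3: the optimality conditions.} There are $\mu\ge0$ and a subgradient $\nu$ of $\|\cdot\|_1$ at $u$ such that $\X^tw=n\lambda\nu+\mu u$. Take the inner product with $u$, and use \eqref{eq:q}, \eqref{eq:I} and Lemma \ref{lem:events}(a):
\[
\mu\le w^tx\le\|w\|_2\big(\|x^I\|_2+n^{-2}\|x\|_2\big)\le C\sqrt{Lk}\,\|w\|_2 .
\]
Set $g:=\X^tw/\|w\|_2$ and $\ell:=n\lambda/\|w\|_2$. At least $k$ indices $j\notin S$ have $|g_j|\ge\ell$. On the other hand,
\[
\sum_{j\notin S}(|g_j|-\ell)_+^2\le\frac{\mu^2\|\delta\|_2^2}{\|w\|_2^2}\le CLk\eta^2,
\]
so at most $CL^3\eta^2k$ of them have $|g_j|>\ell+1/L$. Lemma \ref{lem:spacing} now gives
\[
k\le CL^3\eta^2k+CL|I|\le C\big(L^3\eta^2+B^{-2}\big)k .
\]
Since $\eta\le n^{-c}$, this is impossible for $B$ and $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l1up}]
The criterion is unchanged if a row changes sign, so we may assume that $\X=\mathbf 1a^t+\N$. As in the analysis of square-root Lipschitz losses \cite{ZDKS}, we work with $F(y):=(\sum_i\rho(y_i))^{1/2}$. This function is $1$-Lipschitz on $\RR^n$, because $\psi^2\le\rho$. Set $g:=\N u_0$ and $f_n(r,x):=n^{-1}\sum_i\rho(r(x+g_i))$.

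\emph{Step 1: reduction to two parameters.} Fix $r\in(0,R]$ and $x\in[0,A]$. By Lemma \ref{lem:rot} with a zero mean vector, the process $u\mapsto F(r(x\mathbf 1+\N u))/r$ on the unit sphere has subgaussian increments with parameter $C\|u-u'\|_2$. Talagrand's comparison inequality \cite[Sections 8.5--8.6]{Ver} bounds the oscillation of such a process on a set $U$ by
\[
C\big(\text{Gaussian width of }U+y\,\mathrm{diam}\,U\big),
\]
with probability at least $1-2e^{-y^2}$. For $U=\{u:\|u\|_2=1,\|u-u_0\|_1\le b\}$ and $y=C\sqrt L$, this is at most $Cb\sqrt L$.

Take a union bound over dyadic $b\in[n^{-2},4\sqrt d]$ and over a grid of $(r,x)$ with polynomially small mesh. When $\|\N\|_{op}\le3\sqrt d$, the map $(r,x)\mapsto F(r(x\mathbf 1+\N u))$ has a Lipschitz constant polynomial in $n$. So with high probability, for all $r\le R$ and all unit $u$ with $x:=a^tu\ge0$,
\begin{equation}\label{eq:red}
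F(r\X u)\ge\sqrt{nf_n(r,x)}-Cr\sqrt L\,\|u-u_0\|_1-R/n .
\end{equation}

\emph{Step 2: growth of $f_n$.} On $[R/2,R]\times[0,A]$, each of $f_n$, $r\partial_rf_n$ and $r^{-1}\partial_xf_n$ is an average of independent bounded variables with second moments at most $C/R$. By Bernstein's inequality and a grid, with high probability they are uniformly within $C\sqrt{L/(nR)}$ of their means. This is at most $\epsilon/R^2$ for any prescribed constant $\epsilon$, if the constant in $R^3sL\le cn$ is small enough. By \eqref{eq:f},
\[
f_n\asymp1/R,\qquad-\partial_rf_n\ge c/R^2,\qquad-\partial_xf_n\ge(cx-\epsilon)/R .
\]
Integrate these bounds, and use that $f_n$ decreases in $r$. For all $r\le R$, we get $f_n(r,x)-f_n(R,A)\ge cD(ru)/R$. With $F_0:=F(\X\beta_0)\asymp\sqrt{n/R}$, and since $D\le3$, this yields
\begin{equation}\label{eq:grow}
\sqrt{nf_n(r,x)}-F_0\ge c\sqrt{n/R}\,D(ru).
\end{equation}

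\emph{Step 3: conclusion.} By symmetry, write $\hat\beta=ru$ with $a^tu\ge0$. Set $\hat F:=F(\X\hat\beta)$, $D:=D(\hat\beta)$ and $\Lambda:=T\sqrt{nL/R}/(2F_0)\asymp T\sqrt L$. Since $2F_0(\hat F-F_0)\le\hat F^2-F_0^2$, the definition of $\hat\beta$ gives
\[
\hat F-F_0\le\Lambda\big(\|\beta_0\|_1-\|\hat\beta\|_1\big)\le\Lambda\big((R-r)\sqrt s+2r\sqrt s\,\|u-u_0\|_2-r\|u-u_0\|_1\big).
\]
For $T$ large, the last term absorbs the $\ell_1$ term of \eqref{eq:red}. With \eqref{eq:grow}, we obtain $c\sqrt{n/R}\,D\le CR\sqrt{sLD}+R/n$. Hence $D\le CR^3sL/n\le1/2$, and Proposition \ref{prop:risk} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
Set $G^2:=nh^3=sL/r_n$. Note that $(sL/n)^{1/3}\le h\le1$ and $G^2/d\le r_n$. With $\varphi(y):=n^2e^{Rh}\rho(Ry)$, the vector $\hat u:=\hat\beta/R$ minimizes
\[
\Psi(u):=\sum_i\varphi\big((\X u)_i\big)+d\min_{|J|=s}\|u^{J^c}\|_2^2
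\]
on the unit sphere.

For $J\supset S$ with $|J|\le2s$, let $\Gamma_J$ consist of the columns of $\X$ outside $J$. It is a standard Gaussian matrix, independent of the other columns. Set $M_J:=\Gamma_J\Gamma_J^t/d$. Then $\|M_J-I_n\|_{op}\le C\sqrt{n/d}$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.6.1]{Ver}. There are at most $e^{CsL}$ sets $J$, so with high probability
\begin{equation}\label{eq:M}
\|M_J^{-1}-I_n\|_{op}\le\zeta:=C\sqrt{n/d}\qquad\text{for all }J .
\end{equation}
For $y\in\RR^n$, define
\begin{equation}\label{eq:FJ}
F_J(y)^2:=\min_{x\in\RR^n}\Big\{(x-y)^tM_J^{-1}(x-y)+\sum_i\varphi(x_i)\Big\}.
\end{equation}
This is also the minimum of $d\|\delta\|_2^2+\sum_i\varphi((y+\X\delta)_i)$ over the vectors $\delta$ supported outside $J$. Under \eqref{eq:M}, $F_J$ is a minimum of $2$-Lipschitz functions, so it is $2$-Lipschitz. Its other properties are in Lemma \ref{lem:profile}.

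\emph{Step 1: comparison with $u_0$.} Let $J$ be the union of $S$ and of the set attaining the minimum in $\Psi(\hat u)$. Put $\varrho_0:=1-C_2r_n$, and let $\delta_0$ attain $F_J(\varrho_0\X u_0)$. By Lemma \ref{lem:profile}(a), $\|\delta_0\|_2^2\le CG^2/d\le Cr_n$. For a large constant $C_2$, the norm of $\varrho_0u_0+\delta_0$ is therefore in $[\varrho_0,1]$. Normalizing this vector decreases the loss, so
\[
\Psi(\hat u)\le\varrho_0^{-2}F_J(\varrho_0\X u_0)^2\le CG^2 .
\]
Write $\hat u=\varrho\hat v+\hat u^{J^c}$, where $\varrho\ge0$ and $\hat v$ is a unit vector supported on $J$. By symmetry, assume that $\hat v^tu_0\ge0$. Both $d\|\hat u^{J^c}\|_2^2$ and $F_J(\varrho\X\hat v)^2$ are at most $\Psi(\hat u)$. Hence $1-\varrho\le\|\hat u^{J^c}\|_2^2\le Cr_n$, and Lemma \ref{lem:profile}(b) gives
\begin{equation}\label{eq:comp}
F_J(\X\hat v)\le F_J(\X u_0)+Cr_nG .
\end{equation}

\emph{Step 2: growth in the angle.} Fix $J$ and a unit vector $v$ supported on $J$, at angle $\theta\le\pi/2$ from $u_0$. Conditionally on $\Gamma_J$, apply Lemma \ref{lem:rot} to $F_J$ along the arc from $u_0$ to $v$. There, $a^tu_\omega=A\cos\omega$ and $a^t\dot u_\omega=-A\sin\omega$. By Lemma \ref{lem:profile}(c), the integral in Lemma \ref{lem:rot} is at least $cG\int_0^\theta\sin\omega\cos\omega\,d\omega\ge cG\theta^2$.

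Take a union bound over $J$ and over an $n^{-2}$-net of such vectors $v$, which makes $e^{CsL}$ pairs. With high probability, all these pairs satisfy
\[
F_J(\X v)-F_J(\X u_0)\ge cG\theta^2-C\theta\sqrt{sL}=G\big(c\theta^2-C\theta\sqrt{r_n}\big).
\]
By Lemma \ref{lem:events}(a), moving $\hat v$ to the net changes $F_J(\X\hat v)$ by at most $1/n\le r_nG$. So \eqref{eq:comp} forces $\|\hat v-u_0\|_2^2\le Cr_n$. Therefore $D(\hat\beta)\le\|\hat u-u_0\|_2^2\le Cr_n$, and Proposition \ref{prop:risk} concludes.
\end{proof}

\subsection{Auxiliary results}

We first show that a successful estimator in $\mathcal K$ can be reproduced from the censored sample, which contains too little information.

\begin{prop}\label{prop:cens}
Let $c_1$ be the constant of Lemma \ref{lem:test}, and let $C_1=C_1(A,\kappa)$ be large. Assume that $\eta\ge n^{-1/2}$, $C_1(\eta L+L/R)\le H\le1$ and $nH^3\eta^2\le c_1sL$. Then, for every penalty, $\bar\PP(\mathcal S\cap\{\hat\beta\in\mathcal K\})\le n^{-c}$.
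\end{prop}

\begin{proof}
We may assume that the penalty is finite somewhere on the shell $\{R/2\le\|\beta\|_2\le R\}$, since $\mathcal S$ is empty otherwise. Make it infinite outside the shell, and choose a new minimizer whenever $\|\hat\beta\|_2<R/2$. This can only enlarge the event of interest.

Let $\tilde\beta$ be a measurable minimizer over $\mathcal K$ of
\[
\sum_{i:|t_i|\le H}\rho\big((\X\beta)_i\big)+n\,\pen(\beta),
\]
with $\tilde\beta:=Re_1$ if $\mathcal K$ is empty. It depends only on the censored sample. Write $\tilde\beta=ru$ and $\delta:=u-u_1e_1$.

Condition on $v$, $\varepsilon$ and the censored sample. For $|t_i|>H$, the variable $(\X\delta)_i$ is Gaussian, with mean at most $2A\eta^2$ in absolute value and standard deviation at most $2\eta$. With high probability, all these rows therefore satisfy $|(\X\delta)_i|\le H/4$, and so $|(\X u)_i|\ge H/2$. By Lemma \ref{lem:rho}, their total loss at $\tilde\beta$ is at most $Cne^{-3rH/8}$.

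If $\hat\beta\in\mathcal K$, then $\tilde\beta\in\mathcal K$, and the definition of $\mathcal K$ gives $\|w(\tilde\beta)\|_2\ge e^{-rH/4}/4$. The omitted rows have a nonnegative loss at $\hat\beta$, so
\[
\mathcal C(\tilde\beta)\le\mathcal C(\hat\beta)+Cne^{-RH/16}\|w(\tilde\beta)\|_2 .
\]
For $C_1$ large, Lemma \ref{lem:iso} applies. Outside an event of probability $Cn^{-10}$, the event $\mathcal S\cap\{\hat\beta\in\mathcal K\}$ then implies $\Delta(\tilde\beta)\le\eta/10+1/n<\eta/4$. Lemma \ref{lem:test}(ii) concludes.
\end{proof}

\begin{lem}\label{lem:test}
There is $c_1=c_1(A,\kappa)>0$ such that an estimator $\tilde\beta$ satisfies $\bar\PP(\Delta(\tilde\beta)<\eta/4)\le n^{-c}$ in each of the following cases:
\begin{itemize}
\item[(i)] $n\eta^2\le c_1sL$;
\item[(ii)] $\tilde\beta$ depends only on the censored sample, $\eta\le H\le1$ and $nH^3\eta^2\le c_1sL$.
\end{itemize}
\end{lem}

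\begin{proof}
Let $P_v$ be the law, given $v$, of the data available to $\tilde\beta$. The law of $t$ does not depend on $v$. Let $Q$ be the law under which $t$ has this same distribution and the other observed entries are independent standard Gaussians.

Given $t_i$, the rest of row $i$ is $\varepsilon_iA\eta v$ plus standard Gaussian noise, and $m_i:=\EE[\varepsilon_i|t_i]=\tanh(A\sqrt{1-\eta^2}\,t_i)$. Under $Q$, its likelihood ratio has conditional second moment
\[
\EE\big[e^{\varepsilon_i\varepsilon_i'A^2\eta^2}\big|t_i\big]=\cosh(A^2\eta^2)+m_i^2\sinh(A^2\eta^2),
\]
where $\varepsilon_i'$ is a conditionally independent copy of $\varepsilon_i$. This is always at most $e^{A^2\eta^2}$. In case (ii), a row is observed with probability at most $H$, and its second moment is then at most $1+CH^2\eta^2$. In both cases, $\EE_Q(dP_v/dQ)^2\le e^{Cc_1sL}\le|V|^{1/2}$ for $c_1$ small.

The events $E_v$ on which $\Delta(\tilde\beta)<\eta/4$ for the value $v$ are disjoint. By the Cauchy--Schwarz inequality,
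\[
\frac1{|V|}\sum_vP_v(E_v)\le|V|^{-3/4}\sum_v\sqrt{Q(E_v)}\le|V|^{-1/4}\le n^{-c}.\qedhere
\]
\end{proof}

The next lemma is what permits an arbitrary penalty. Like the isolation lemma of combinatorial optimization \cite{MVV}, it says that near-ties are unlikely. The tolerance is relative to the weights $w$, which may be exponentially small.

\begin{lem}\label{lem:iso}
Let the penalty be infinite outside the shell $\{R/2\le\|\beta\|_2\le R\}$, and let $\tilde\beta$ be any estimator with values in the shell. Set $\tau:=n^{-3\kappa-15}$. Let $E$ be the event that $w(\tilde\beta)\ne0$, that
\[
\mathcal C(\tilde\beta)\le\mathcal C(\hat\beta)+\tau^2\|w(\tilde\beta)\|_2,
\]
and that the lines $\RR\hat\beta$ and $\RR\tilde\beta$ make an angle at least $1/n$. Then $\PP(E)\le n^{-10}$.
\end{lem}

\begin{proof}
Let $\N'$ be an independent copy of $\N$. Let $\mathcal C_\omega$ be the criterion for the data $\varepsilon a^t+\N\cos\omega+\N'\sin\omega$, and let $m_\omega$ be its minimum. The process $(m_\omega)$ is stationary, so $\PP(m_{-\tau}<m_0)=\PP(m_0<m_\tau)$. Subtracting the probability of the intersection of these two events, we get
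\begin{equation}\label{eq:peak}
\PP(m_{-\tau}<m_0,\ m_\tau<m_0)\le\PP(m_{-\tau}\ge m_0,\ m_\tau\ge m_0).
\end{equation}
Call the left event a peak and the right event a trough. We show that troughs are rare, and that near-ties often produce peaks.

The event $\Omega:=\{\|\N\|_{op}\vee\|\N'\|_{op}\le3\sqrt d\}$ has probability at least $1-2e^{-d/2}$. At time $\pm\tau$, the vector $\X\beta$ moves by $\pm\sin\tau\,\N'\beta-(1-\cos\tau)\N\beta$. On $\Omega$, this has norm at most $6\tau R\sqrt d\le1/2$. For $\beta$ in the shell with $w:=w(\beta)\ne0$, set $\xi(\beta):=w^t\N'\beta/(\|w\|_2\|\beta\|_2)$. On $\Omega$, inequality \eqref{eq:taylor} gives
\begin{equation}\label{eq:move}
\mathcal C_{\pm\tau}(\beta)-\mathcal C_0(\beta)+\tau^2\|w\|_2\le\|w\|_2\|\beta\|_2\sin\tau\,\big(\mp\xi(\beta)+\sigma\big),
\end{equation}
where $\sigma:=C\tau R^2d\le n^{-14}$. Given $(\varepsilon,\N)$, the variables $\xi(\hat\beta)$ and $\xi(\tilde\beta)$ are standard Gaussian whenever they are defined.

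If $w(\hat\beta)=0$, then $\X\hat\beta=0$. The loss at $\hat\beta$ is then maximal, and a peak occurs almost surely. Otherwise, by \eqref{eq:move}, a trough on $\Omega$ requires $|\xi(\hat\beta)|\le\sigma$. So the right-hand side of \eqref{eq:peak} is at most $\sigma+\PP(\Omega^c)$.

On $E\cap\Omega$ with $w(\hat\beta)\neq0$, inequality \eqref{eq:move} produces a peak if $\xi(\hat\beta)>\sigma$ and $\xi(\tilde\beta)<-\sigma$: use $\hat\beta$ at time $\tau$ and $\tilde\beta$ at time $-\tau$. The conditional correlation of these two variables is the cosine between the two weight vectors times the cosine between $\hat\beta$ and $\tilde\beta$. On $E$ it is at most $\cos(1/n)$. The two inequalities therefore hold with conditional probability at least $1/(2\pi n)-\sigma\ge1/(7n)$. By \eqref{eq:peak}, $\PP(E)/(7n)\le\sigma+2\PP(\Omega^c)$.
\end{proof}

The following lemma adapts to the mixture the rotation argument of Maurey and Pisier \cite{Pis}. For $a=0$, it gives the subgaussian increments observed by Schechtman \cite{Sch}.

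\begin{lem}\label{lem:rot}
Let $F:\RR^n\to\RR$ be $2$-Lipschitz, and let $(u_\omega)_{0\le\omega\le\theta}$ be an arc of great circle, run at unit speed from $u$ to $u'$. For any $a$ with $\|a\|_2\le A$,
\[
F(\X u')-F(\X u)=\int_0^\theta(a^t\dot u_\omega)\,\nabla F(\X u_\omega)^t\tanh\big((a^tu_\omega)\X u_\omega\big)\,d\omega+W,
\]
where $\tanh$ acts on each coordinate and $\EE e^{yW}\le\exp(2(1+A^2)\theta^2y^2)$ for all $y\in\RR$.
\end{lem}

\begin{proof}
Each $\X u_\omega$ has a density. By Rademacher's and Fubini's theorems, the left-hand side is almost surely $\int_0^\theta\nabla F(\X u_\omega)^t\X\dot u_\omega\,d\omega$.

Since $\dot u_\omega\perp u_\omega$, the vector $\N\dot u_\omega$ is independent of $(\varepsilon,\X u_\omega)$. So, given $\X u_\omega$, the vector $\X\dot u_\omega$ has mean $(a^t\dot u_\omega)\tanh((a^tu_\omega)\X u_\omega)$ and independent subgaussian coordinates with variance factor $1+A^2$. Hence $W=\int_0^\theta\xi_\omega\,d\omega$, with $\EE e^{y\xi_\omega}\le\exp(2(1+A^2)y^2)$. Jensen's inequality gives $\EE e^{yW}\le\theta^{-1}\int_0^\theta\EE e^{y\theta\xi_\omega}d\omega$.
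\end{proof}

\begin{lem}\label{lem:profile}
In the setting of Theorem \ref{thm:ridge}, assume \eqref{eq:M} and the event of Lemma \ref{lem:events}. Let $v$ be a unit vector supported on $J$, let $\varrho\in[1/2,1]$ and set $y:=\varrho\X v$. Then:
\begin{itemize}
\item[(a)] $F_J(y)\asymp G$;
\item[(b)] the map $\varrho\mapsto F_J(\varrho\X v)$ is $CG$-Lipschitz on $[1/2,1]$;
\item[(c)] if $F_J$ is differentiable at $y$, then $-\nabla F_J(y)^t\tanh(by)\ge cbG$ for all $b\in[0,A]$.
\end{itemize}
\end{lem}

\begin{proof}
We denote by $\epsilon$ positive quantities that can be made arbitrarily small by taking $C_0$ and $n$ large. Set $h':=h+(2\kappa+7)L/R\le(1+\epsilon)h$. By Lemma \ref{lem:rho}, $\varphi\ge n^2\log2$ on $[-h,h]$, while $\varphi$ and $|\varphi'|$ are at most $n^{-3}$ outside $(-h',h')$.

(a) By Lemma \ref{lem:events}(b), $Q_0:=\sum_i(h-|y_i|)_+^2\asymp G^2$. In \eqref{eq:FJ}, try the vector obtained by moving each $y_i\in(-h',h')$ to the nearest of $\pm h'$. This concerns at most $Cnh$ coordinates, so $F_J(y)^2\le Q_0+\epsilon G^2\le Cn$.

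Let $x$ be a minimizer in \eqref{eq:FJ}, and set $z:=x-y$ and $w:=M_J^{-1}z$. The last bound forces $|x_i|>h$, and hence $|z_i|\ge(h-|y_i|)_+$ for all $i$. By \eqref{eq:M},
\begin{equation}\label{eq:z}
Q_0\le\|z\|_2^2\le\frac{F_J(y)^2}{1-\zeta}\le Q_0+\epsilon G^2,\qquad\|w-z\|_2\le\epsilon G .
\end{equation}
This proves (a).

(b) Stationarity in \eqref{eq:FJ} reads $2w_i=-\varphi'(x_i)$. So $w_i$ has the sign of $x_i$, and $|w_i|\le n^{-3}$ if $|x_i|\ge2h$. Freezing $x$ in \eqref{eq:FJ} gives a smooth upper bound on $F_J$ that is exact at $y$. Therefore, wherever these derivatives exist,
\[
\nabla F_J(y)=-\frac{w}{F_J(y)},\qquad\frac{d}{d\varrho}F_J(\varrho\X v)=-\frac{w^ty}{\varrho F_J(y)} .
\]
A row with $|x_i|<2h$ has $|y_i|\le4h$ or $|y_i|\le2|z_i|$. The sum of $y_i^2$ over these rows is thus at most $Cnh^3+4\|z\|_2^2\le CG^2$. The other rows contribute at most $n^{-3}\|y\|_1\le1$ to $|w^ty|$, by Lemma \ref{lem:events}(a). So $|w^ty|\le CG^2$, which proves (b).

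(c) Let $I_-:=\{i:x_iy_i<0\}$. On $I_-$ we have $z_i^2\ge(h+|y_i|)^2\ge(h-|y_i|)_+^2+y_i^2$. So \eqref{eq:z} gives $\sum_{I_-}y_i^2\le\epsilon G^2$, and these rows contribute at least $-\epsilon bG^2$ to $w^t\tanh(by)$. All other rows give nonnegative terms.

Let $I_+:=\{i\notin I_-:h/4\le|y_i|\le h/2\}$. By Lemma \ref{lem:events}(b) and the bound on $\sum_{I_-}y_i^2$, we have $|I_+|\asymp nh$. On $I_+$, $|z_i|\ge h/2$ and $\tanh(b|y_i|)\ge cbh$. Hence
\[
w^t\tanh(by)\ge cbh\Big(\frac h2|I_+|-\epsilon G\sqrt{|I_+|}\Big)-\epsilon bG^2\ge cbG^2.\qedhere
\]
\end{proof}

\subsection{Some further technical lemmas}

\begin{lem}\label{lem:rho}
For $y\ge0$, we have $ye^{-y}/4\le\psi(y)\le\rho(y)$ and $e^{-y}\log2\le\rho(y)\le(1+y)e^{-y}$. For $y\in\RR$ and $|z|\le1/2$,
\begin{equation}\label{eq:taylor}
\rho(y+z)\le\rho(y)-\psi(y)z+C|\psi(y)|z^2 .
\end{equation}
\end{lem}

\begin{proof}
The first bounds follow from the formulas of Section \ref{sec:not}. Next,
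\[
\rho''(y)=\frac{e^y}{(1+e^y)^2}\big(y\tanh(y/2)-1\big)
\]
is negative on $[-3/2,3/2]$, which gives \eqref{eq:taylor} for $|y|\le1$. For $|y|\ge1$ and $|y'-y|\le1/2$, we have $|\rho''(y')|\le(1+|y'|)e^{-|y'|}\le C|\psi(y)|$, and Taylor's formula concludes.
\end{proof}

\begin{lem}\label{lem:events}
The following holds with high probability.
\begin{itemize}
\item[(a)] $\|\X\|_{op}^2\le Cd$, and every $p\times q$ submatrix of $\X$ has squared operator norm at most $CL(p+q)$.
\item[(b)] For every $2s$-sparse $u$ with $1/2\le\|u\|_2\le1$ and every $h\in[\sqrt{sL/n},8]$,
\[
\#\{i:|(\X u)_i|\le h\}\le Cnh,\qquad\#\{i:h\le|(\X u)_i|\le5h/4\}\ge cnh .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) The norm of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+y$ with probability at most $e^{-y^2/2}$. There are at most $d^{p+q}$ submatrices of this size, and $\varepsilon a^t$ adds at most $A\sqrt p$ to each norm. A union bound concludes.

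(b) The density of $u^tX^{(1)}$ is of order one on $[-10,10]$, so both events have probability of order $h$. They are Boolean combinations of at most four half-spaces with $2s$-sparse normals. The growth function $\Pi$ of this class satisfies $\log\Pi(2n)\le CsL$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} state that, with probability at least $1-n^{-10}$, every set in the class with probability $p$ has empirical frequency in $[p/2-\epsilon,2p+\epsilon]$, where $\epsilon=C(\log\Pi(2n)+L)/n$. Here $\epsilon\le CsL/n=o(h)$.
\end{proof}

\begin{lem}\label{lem:spacing}
With high probability, the following holds for every set $I$ of rows, every unit vector $w\in\RR^n$ with $\|w^{I^c}\|_2\le n^{-2}$, and every $\ell\ge0$:
\[
\#\{j\notin S:|(\X^tw)_j|\ge\ell\}\le C\,\#\{j\notin S:|(\X^tw)_j|>\ell+1/L\}+CL|I| .
\]
\end{lem}

\begin{proof}
The $d':=d-|S|$ columns outside $S$ are independent standard Gaussian vectors. With high probability their norms are at most $2\sqrt n$, so we may assume that $\ell\le2\sqrt n$.

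For each $m\ge1$, take an $n^{-2}$-net of the $m$-sparse unit vectors of $\RR^n$, of size at most $e^{CmL}$. For $w'$ in this net, the count $Z(w',y):=\#\{j\notin S:|(\X^tw')_j|\ge y\}$ is binomial with mean $d'p(y)$, where $p(y):=2\Phi^c(y)$. By Bernstein's inequality and a union bound, with high probability
\[
d'p(y)/2-CmL\le Z(w',y)\le2d'p(y)+CmL
\]
for all $m$, all $w'$ and all multiples $y$ of $1/L$ in $[0,n]$.

Moreover $p(y)\le Cp(y+5/L)+1/d$ for all $y\ge0$. Indeed $p(y)\le1/d$ if $y^2\ge2\log d$, and otherwise one uses $\gamma(y)/\Phi^c(y)\le y+1$. Hence $Z(w',y)\le CZ(w',y+5/L)+CmL$.

Given $w$, take $m=|I|$ and a net point $w'$ within $3n^{-2}$ of $w$. The coordinates of $\X^tw$ and $\X^tw'$ outside $S$ differ by at most $1/L$. The choice $y=(\lfloor L\ell\rfloor-1)_+/L$ gives the result.
\end{proof}

\end{document}
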